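# The price of determinism for inference with corrupted inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the robust inference game of Feige, Mansour and Schapire (2015). An adversary replaces an input by one of at most $m$ corrupted versions, and a learner, who may query the target function, must recover its binary label. The game always has a deterministic optimal policy, but the known query-efficient near optimal policies are randomized. We determine the cost of removing the randomness.

For the uniform distribution on $\{0,1\}^d$ and one corrupted bit, the best factor within which a deterministic learner with $2^{o(d)}$ queries can approximate the optimal error, up to an arbitrarily small additive term, is exactly $2$. With a seed or an advice string that takes $k$ values, it is exactly $1+1/k$. We also show that a deterministic local algorithm needs $\Omega(n)$ probes to approximate bipartite vertex cover within $2-\epsilon$, even when it is told the bipartition and the degree is bounded in terms of $\epsilon$.

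We then characterize when near optimal deterministic inference is possible, for constant $m$ and probabilistic labels. For every corruption rule and every input distribution, the number of queries needed is polynomially related, up to a change in the accuracy parameter, to the size of the pieces into which the conflict graph breaks after deleting inputs of small total probability. The main tool is a fixed point theorem for decision trees, which prevents a learner from extracting shared randomness from its target.

## 1. Introduction

Suppose that an office decides which applicants qualify for a benefit. An applicant may misreport one answer on the form, and the office wants its decision to be right for the true answers. It can evaluate the eligibility rule on hypothetical applicants, but there are far too many of them to tabulate. Suppose also that the procedure must be reproducible: an auditor who runs it on the same form must reach the same decision, with no access to any coin tosses. How much accuracy does this requirement cost?

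Feige et al. (2015) model such situations as a zero-sum game between a learner and an adversary, and prove two results about inference. First, an optimal learner policy is a minimum vertex cover in a bipartite graph, so some optimal policy is deterministic. Second, a near optimal policy can be evaluated on a given input with very few queries. The second result uses a random seed that is shared by all predictions. We ask whether one policy can be deterministic, near optimal and efficient at once.

We give two answers. The first concerns the *error*. Let the input be uniform on $\{0,1\}^d$, and let the adversary flip at most one bit. Up to an arbitrarily small additive term, a deterministic learner can achieve twice the optimal error with $d^{O(\log d)}$ queries, and any smaller factor requires $2^{\Omega(d)}$ queries. With a seed that takes $k$ values, the threshold moves to $1+1/k$. The lower bound holds even if the seed is chosen by a helper who sees the entire target. When the number $m$ of corruptions is a large constant, we obtain a lower bound for random seeds that is linear in the domain size. It shows that the vertex cover algorithm of Feige et al. (2015) has the best possible ratio for the randomness it uses.

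The second answer concerns the *corruption rule*. There is an obvious deterministic method: give up on inputs of small total probability, so that the rest fall into groups that the adversary cannot confuse with each other, and solve each group exactly. We prove that for constant $m$ and probabilistic labels, no other method saves more than a polynomial number of queries, up to a change in the accuracy parameter. This holds for every corruption rule and every input distribution. It holds even for learners that only have to nearly match a coin toss. Thus efficient deterministic inference is characterized by *hyperfiniteness*, whereas efficient randomized inference is always possible for constant $m$.

The obstacle to these lower bounds is that no fixed distribution over targets is hard, since randomized learners succeed on every target. Concretely, a deterministic learner facing a random target can read a few distant labels and use them as its seed. We use Brouwer's theorem to construct a distribution tailored to the learner. Under it, the labels oppose the learner's average predictions, and the labels that the learner reads often are not random at all.

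### Related work

Besides Feige et al. (2015), the closest work is that of Göös and Suomela (2014). They show that, for some small $\delta>0$, distributed algorithms need $\Omega(\log n)$ rounds for a $(1+\delta)$-approximate vertex cover in 2-colored graphs of degree three. Their idea of forcing a balanced cut in an expander is used in Section 6. Distributed algorithms cannot probe distant vertices, and the general method of Göös et al. (2016) for removing such probes applies to $o(\sqrt{\log n})$ probes. For large constant degree, we reach the optimal ratio and a linear number of arbitrary probes.

Other lower bounds for local vertex cover rely on an unknown bipartition (Feige et al., 2015, Appendix D.1) or on large degrees (Feige, Patt-Shamir and Vardi, 2018). The adversary's problem, matching, behaves differently. It has a deterministic local approximation scheme (Even et al., 2014), and the randomized complexity in bipartite graphs of degree $\Delta$ is $\Delta^{\Theta(1/\epsilon)}$ (Behnezhad et al., 2023; Cohen and Roghani, 2026).

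Without a limit on queries, randomization does not help binary robust classification (see also Gnecco Heredia et al., 2023), although it helps with more labels (Feige, Mansour and Schapire, 2018).

Hyperfiniteness (Elek, 2007) is a well known sufficient condition for local approximation (Hassidim et al., 2009), and our contribution is a converse. Hutchcroft et al. (2026) relate a similar condition to coordination among agents who communicate only locally. Our learners have no locality restriction.

## 2. Model

Uncorrupted inputs come from a set $\mathcal X$ of size $n$, according to a distribution $D$. The adversary may replace $x$ by any element of a nonempty set $\rho(x)\subseteq\mathcal Z$. We assume $|\rho(x)|\le m$ and $|\rho^{-1}(z)|\le m$, where $m\ge2$. We call $(\rho,D)$ a *corruption structure*. Its *conflict graph* joins distinct $x,x'\in\mathcal X$ when $\rho(x)\cap\rho(x')\neq\emptyset$. All degrees in this graph are less than $m^2$.

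Labels are $\pm1$. A *probabilistic target* is a function $f:\mathcal X\to[-1,1]$ that gives the expected label of each input. It is *Boolean* if all its values are $\pm1$. The adversary sees both the input and its label. (In the model of Feige et al. (2015), a probabilistic target corresponds to taking input-label pairs as the uncorrupted inputs.)

For a hypothesis $h:\mathcal Z\to\{\pm1\}$, let $s_h(x)$ be the value of $h$ on $\rho(x)$ if $h$ is constant there, and let $s_h(x)=0$ otherwise. The hypothesis withstands the adversary exactly when the label equals $s_h(x)$. Given $x$, this has probability $(|s_h(x)|+f(x)s_h(x))/2$. Hence

$$1-2\,error(h)=\sum_x D(x)\big(|s_h(x)|-1+f(x)s_h(x)\big).\tag{1}$$

Let $error^*=\min_h error(h)$. The better constant hypothesis shows that $error^*\le1/2$. A hypothesis is *$\epsilon$-optimal* if its error is at most $error^*+\epsilon$.

For a Boolean target, the conflicts between inputs with opposite labels form the bipartite *interference graph*. The inputs on which a hypothesis can be made to err form a vertex cover of this graph. By Corollary 7 of Feige et al. (2015), $error^*$ is the minimum $D$-weight of a vertex cover, and randomized hypotheses do no better.

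A *deterministic learner with $q$ queries*, where $q\ge1$, receives $z\in\mathcal Z$, adaptively reads at most $q$ values of $f$, and outputs $h(z)\in\{\pm1\}$. It knows $\rho$ and $D$ completely, it may query any input, and only its queries are counted. A learner that outputs a probability in place of a label counts as randomized.

A learner with a $k$-valued seed is a list of $k$ deterministic learners. If the seed is uniformly random, its error is the average of their errors. If the seed is advice, its error is their minimum.

## 3. Constructing hard targets by a fixed point

In this section we prove the lemma behind the lower bounds of Sections 4 and 5. It lets us prescribe how the variables respond to the average outputs of a family of decision trees, while keeping those outputs weakly correlated. The cost is a small set of exceptional variables.

**Lemma 1** *Let $g_t$, $t\in T$, be finitely many $\pm1$-valued decision trees of depth at most $q$ in finitely many variables $\sigma_i\in\{\pm1\}$, $i\in I$. Fix weights $a_t>0$, thresholds $L_i>0$, and a continuous map $\Phi:[-1,1]^T\to[-1,1]^I$. There are a product distribution on $\sigma$ and a set $H\subseteq I$ such that:*

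1. *$\sum_{i\in H}L_i\le q\sum_t a_t$.*
2. *$E[\sigma_i]=\Phi_i(E[g])$ for every $i\notin H$. Moreover, $\sigma_i=-1$ with probability one for every $i$ with $\Phi_i(E[g])=-1$.*
3. *$\sum_u a_u|\mathrm{Cov}(g_t,g_u)|\le4q\max_iL_i$ for every $t$.*

**Proof** For $p\in[-1,1]^I$, consider the product distribution with means $p$. Let $\pi_t(i)$ be the probability that $g_t$ reads $\sigma_i$, and set

$$load_i=\sum_ta_t\pi_t(i),\qquad r_i=\min\{1,\max\{0,\,load_i/L_i-1\}\}.$$

Both $E[g]$ and $\pi_t(i)$ are polynomials in $p$. Therefore

$$p_i\mapsto(1-r_i)\,\Phi_i(E[g])-r_i$$

is a continuous map of $[-1,1]^I$ into itself. By Brouwer's theorem it has a fixed point. We use the distribution at this point, and let $H=\{i:load_i>L_i\}$. Item 1 follows from $\sum_i load_i\le q\sum_ta_t$, and item 2 follows from the fixed point equation.

Let $R$ be the set of variables that are not constant under this distribution. If $load_i\ge2L_i$ then $p_i=-1$, so $load_i<2L_i$ for $i\in R$.

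To prove item 3 we use a coupling, as in Benjamini et al. (2005). Draw $\sigma$ and $\sigma'$ independently. Let $\sigma''$ agree with $\sigma$ on the variables that $g_t$ reads on $\sigma$, and with $\sigma'$ elsewhere. Conditioning on a leaf of $g_t$ does not affect the unread variables, so $\sigma''$ has the same distribution as $\sigma$. Also $g_t(\sigma'')=g_t(\sigma)$. Hence

$$\mathrm{Cov}(g_t,g_u)=E\big[g_t(\sigma)\,(g_u(\sigma'')-g_u(\sigma'))\big].$$

The difference vanishes unless some variable in $R$ is read both by $g_t$ on $\sigma$ and by $g_u$ on $\sigma'$. Thus $|\mathrm{Cov}(g_t,g_u)|\le2\sum_{i\in R}\pi_t(i)\pi_u(i)$, and

$$\sum_ua_u|\mathrm{Cov}(g_t,g_u)|\le2\sum_{i\in R}\pi_t(i)\,load_i\le4q\max_iL_i.\qquad■$$

We will use item 3 together with the fact that the operator norm of a symmetric matrix is at most its largest absolute row sum.

## 4. The optimal error with limited randomness

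In this section all targets are Boolean. We give learners that achieve the factor $1+1/k$ (section 4.1), derive a lower bound from the spectrum of a random corruption (section 4.2), and show that the two match for one corrupted bit (section 4.3).

### 4.1. Upper bound

Fractional covers can be approximated by deterministic local algorithms (Kuhn et al., 2016). Rounding such a cover at $k$ thresholds gives the next theorem. A direct proof appears in Appendix A.

**Theorem 2** *For every corruption structure, every $k\ge1$ and every $\epsilon\in(0,1)$, there are $k$ deterministic learners with $m^{O(\epsilon^{-2}\log m)}$ queries whose average error on every Boolean target is at most $(1+1/k)\,error^*+\epsilon$.*

In particular, $\log_2(1/\epsilon)+O(1)$ shared random bits suffice for a near optimal expected error.

### 4.2. A spectral lower bound

**Theorem 3** *Let $\mathcal Z=\mathcal X$ and let $D$ be uniform. Let $P$ be a symmetric stochastic matrix with $P(x,z)>0$ only if $z\in\rho(x)$. Fix $\theta\in(0,1)$, and let $\kappa$ be the fraction of eigenvalues of $P$ whose absolute value exceeds $\theta$. Consider any $k$ deterministic learners with $q$ queries and any disjoint sets $B_1,\dots,B_k\subseteq\mathcal X$. There is a Boolean target $f$, equal to $-1$ outside these sets, on which the learners' hypotheses $h_1,\dots,h_k$ satisfy*

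$$\sum_{j=1}^kD\big(\{x\in B_j:s_{h_j}(x)=f(x)\}\big)\le4k\theta^2+8kq\sqrt\kappa .$$

**Proof** Apply Lemma 1 to the $kn$ trees $h_j(z)$, with variables $\sigma_x=f(x)$, unit weights, and all thresholds equal to $L=1/(4\sqrt\kappa)$. (Note that $\kappa>0$, since $1$ is an eigenvalue.) Write $A_j=Ph_j$. For $x\in B_j$, let $\Phi_x$ be $-2E[A_j(x)]$, truncated to $[-1,1]$. For the other inputs let $\Phi_x=-1$. Then $|H|\le qkn/L$, and the covariance matrix $\Sigma_j$ of $h_j$ has norm at most $4qL$ and trace at most $n$. Splitting the eigenvalues of $P$ at $\theta$ gives

$$\sum_x\mathrm{Var}(A_j(x))=\mathrm{tr}(P^2\Sigma_j)\le\theta^2n+4qL\kappa n.\tag{2}$$

Let $x\in B_j\setminus H$ and suppose that $s_{h_j}(x)=f(x)$. Then $A_j(x)=f(x)\in\{\pm1\}$. We claim that $A_j(x)$ is at distance at least $1/2$ from its mean. This is clear if $|E[A_j(x)]|<1/2$. Otherwise, by the choice of $\Phi_x$, the sign of $f(x)$ is opposite to that of $E[A_j(x)]$ with probability one, and the claim holds again. By Chebyshev's inequality,

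$$\Pr[s_{h_j}(x)=f(x)]\le4\,\mathrm{Var}(A_j(x)).$$

By (2), the expectation of the sum in the theorem is at most

$$qk/L+4k(\theta^2+4qL\kappa)=4k\theta^2+8kq\sqrt\kappa.$$

Some target in the support attains at most this value. ■

### 4.3. One corrupted bit

**Theorem 4** *Let $\mathcal X=\mathcal Z=\{0,1\}^d$, let $D$ be uniform, and let the adversary flip at most one bit. Fix $k\ge1$, $\alpha\in(0,1/2]$ and $\epsilon>0$, and let $d$ be sufficiently large. For any $k$ deterministic learners with at most $e^{\epsilon d/(64k)}$ queries, there is a Boolean target with $error^*\le\alpha+\epsilon$ on which every one of them has error at least*

$$error^*+\alpha/k-\epsilon .$$

*For $k=1$ there is also a Boolean target on which the error is at least $1-\epsilon$.*

**Proof** Let $P$ flip a uniformly random bit. Its eigenvalues are $1-2|S|/d$ for $S\subseteq[d]$, so Hoeffding's inequality gives $\kappa\le2e^{-\theta^2d/2}$. With $\theta^2=\epsilon/(8k)$, where we may assume $\epsilon<1$, the bound of Theorem 3 is $\epsilon/2+o(1)$. Taking $B_1=\mathcal X$ proves the last statement.

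For the first statement, note that each Hamming weight has probability $O(d^{-1/2})$. We can therefore take $B_1,\dots,B_k$ to be consecutive intervals of weights with $D(B_j)=2\alpha/k+o(1)$. Let $f$ be the target from Theorem 3. Let $e_j$ be the minimum weight of a vertex cover of the interference graph induced on $B_j$. The inputs of $B_j$ with the rarer label form such a cover, so $e_j\le\alpha/k+o(1)$.

Conflicting inputs are at Hamming distance at most two, and $f$ is constant outside the sets $B_j$. Hence every interference edge that is not inside one $B_j$ has an endpoint whose weight is within two of an end of an interval. These inputs have probability $o(1)$, and so

$$error^*\le\sum_je_j+o(1)\le\alpha+o(1).$$

Learner $j$ errs on weight at least $e_i$ in each $B_i$, and on weight at least $D(B_j)-\epsilon/2-o(1)$ in $B_j$. Its error is thus at least

$$\sum_ie_i+(D(B_j)-e_j)-\epsilon/2-o(1)\ge error^*+\alpha/k-\epsilon.\qquad■$$

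Here $m=d+1$, so the learners of Theorem 2 make $d^{O(\log d)}$ queries for fixed $\epsilon$. The two theorems show that $1+1/k$ is the exact threshold, both for random seeds and for advice.

The lower bound also applies to learners that toss coins but, for each target and each $z$, return one canonical label with probability at least $2/3$. That label is a total Boolean function of $f$, and therefore has a decision tree of depth $O(q^3)$ (Nisan, 1991).

## 5. Characterizing the query complexity of deterministic inference

In this section we consider an arbitrary corruption structure and allow probabilistic targets. Let $frag(\delta)$ be the least integer $K\ge1$ such that deleting inputs of total probability at most $\delta$ leaves a conflict graph whose components have at most $K$ vertices each.

**Theorem 5** *For every $m\ge2$ and $\delta\in(0,1)$ there is $\epsilon>0$ such that the following hold for every corruption structure with parameter $m$.*

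1. *Some deterministic learner with $frag(\delta)$ queries is $\delta$-optimal on every probabilistic target.*
2. *If a deterministic learner with $q$ queries has error at most $1/2+\epsilon$ on every probabilistic target, then $frag(\delta)\le2^{27}m^2q^5$.*

*For uniform $D$, item 2 holds with $\epsilon=\delta^3/(8m)^4$ and the conclusion $frag(\delta)\le(32q)^3$.*

Since $error^*\le1/2$, item 2 applies to every $\epsilon$-optimal learner. We first find an expanding set in any graph that does not fragment (section 5.1). We then show that weakly correlated predictions fail on such a set (section 5.2), and combine these facts with Lemma 1 (section 5.3).

### 5.1. Expanding sets

Let $K\ge1$ and $\psi\in(0,1]$. A set $Y\subseteq\mathcal X$ is *$(K,\psi)$-expanding* if every $S\subseteq Y$ with $|S|\le K$ has at least $\psi|S|$ neighbors in $Y\setminus S$ in the conflict graph.

**Lemma 6** *Every $X'\subseteq\mathcal X$ contains a possibly empty $(K,\psi)$-expanding set $Y$ and a set $F$ with $|F|\le\psi|X'|$ such that the conflict graph on $X'\setminus(Y\cup F)$ has components of size at most $K$.*

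**Proof** Start with $Y=X'$. While some $S$ violates the definition, move its neighbors in $Y\setminus S$ to $F$, and remove $S$ from $Y$. The removed sets are disjoint and pairwise nonadjacent. Each has at most $K$ vertices and adds fewer than $\psi|S|$ vertices to $F$. ■

Define the Laplacian $\Lambda$ of $Y$ by $\langle u,\Lambda u\rangle=m^{-2}\sum_{\{x,y\}}(u_x-u_y)^2$, where the sum is over conflict edges inside $Y$. Set

$$\tau=\frac{\psi^2}{6m^4},\qquad\beta=\frac\tau9 .$$

The next lemma is a form of the relation between small eigenvalues and small-set expansion (Arora et al., 2015). It is proved in Appendix B.

**Lemma 7** *If $Y$ is $(K,\psi)$-expanding, then at most $3|Y|K^{-2/3}$ eigenvalues of $\Lambda$ are at most $\tau$.*

### 5.2. Predictions on an expanding set

For each $x$ fix some $z_x\in\rho(x)$. Given a hypothesis $h$, write $g_x=h(z_x)$.

**Lemma 8** *Let $Y$ be $(K,\psi)$-expanding, and let $\sigma\in\{\pm1\}^Y$ and $h$ be jointly random. Suppose that the covariance matrix of $(g_x)_{x\in Y}$ has norm at most $K^{2/3}/24$, and that $E[\sigma_x]=-E[g_x]$ for all $x$ outside a set $H\subseteq Y$. Then*

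$$E\sum_{x\in Y}\big(|s_h(x)|-1+\beta\sigma_xs_h(x)\big)\le\beta\big(2|H|-|Y|/2\big).$$

**Proof** Let $N=|Y|$ and $V=\sum_{x\in Y}\mathrm{Var}(g_x)$. Let $U$ be the number of $x\in Y$ with $s_h(x)=0$.

If $x$ and $y$ conflict and $s_h$ is nonzero on both, then $g_x=g_y$. Fewer than $m^2$ edges meet any vertex, so $\langle g,\Lambda g\rangle\le4U$. Let $\Pi$ project onto the eigenvectors of $\Lambda$ with eigenvalue at most $\tau$. Then $\|(I-\Pi)g\|^2\le4U/\tau$. By Lemma 7 and the covariance bound, $E\|\Pi(g-E[g])\|^2\le N/8$. Subtracting the mean cannot increase a second moment, so

$$V\le N/8+4E[U]/\tau.\tag{3}$$

For $x\notin H$ we have $E[\sigma_x]E[g_x]=\mathrm{Var}(g_x)-1$. For $x\in H$ the left side exceeds the right by at most $2$. For every $x$,

$$\mathrm{Cov}(\sigma_x,g_x)\le\sqrt{\mathrm{Var}(g_x)}\le1/4+\mathrm{Var}(g_x).$$

Hence $E\sum_x\sigma_xg_x\le-3N/4+2|H|+2V$. Now $s_h(x)=g_x$ unless $s_h(x)=0$. Using (3),

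$$E\sum_x\sigma_xs_h(x)\le-N/2+2|H|+(1+8/\tau)E[U].$$

Since $\tau\le1$, we have $\beta(1+8/\tau)\le1$. The lemma follows because $\sum_x(|s_h(x)|-1)=-U$. ■

### 5.3. Proof of the characterization

We prove item 1 and the uniform case of item 2. The additional argument for arbitrary distributions appears in Appendix C.

**Proof** [of Theorem 5] For item 1, fix a set of deleted inputs that attains $frag(\delta)$. The surviving inputs in $\rho^{-1}(z)$ conflict pairwise, so they lie in one component $C$. The learner queries all of $C$, finds the lexicographically first labeling of $\rho(C)$ that minimizes the error on $C$, and outputs the label of $z$. If no input survives, it outputs $1$. The sets $\rho(C)$ are disjoint, so the error on the surviving inputs is at most $error^*$. The deleted inputs add at most $\delta$.

For item 2, let $D$ be uniform, let $K=(32q)^3$, and suppose that $frag(\delta)>K$. Apply Lemma 6 to $\mathcal X$ with $\psi=\delta/2$. Then $|Y\cup F|>\delta n$, so $|Y|>\delta n/2$.

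For $\sigma\in\{\pm1\}^Y$, let $f(x)=\beta\sigma_x$ on $Y$ and $f(x)=0$ elsewhere. Each $g_x$ is a decision tree of depth at most $q$ in $\sigma$. Apply Lemma 1 to these $|Y|$ trees, with unit weights, thresholds $8q$, and $\Phi_x=-E[g_x]$. Then $|H|\le|Y|/8$, and the covariance matrix has norm at most $32q^2\le K^{2/3}/24$.

By Lemma 8, for some $\sigma$ the terms of (1) with $x\in Y$ sum to at most $-\beta|Y|/(4n)$. The other terms are nonpositive. Since $\beta=\delta^2/(216m^4)$,

$$error(h)>\frac12+\frac{\beta\delta}{16}>\frac12+\frac{\delta^3}{(8m)^4},$$

contrary to the assumption on the learner. ■

The two items of Theorem 5 give the following equivalence.

**Corollary 9** *For a family of corruption structures with constant $m$, the following are equivalent, where the polylogarithmic bounds may depend on $\epsilon$.*

1. *For every $\epsilon>0$, deterministic learners with $\mathrm{polylog}(n)$ queries can be $\epsilon$-optimal on all probabilistic targets.*
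2. *For every $\epsilon>0$, such learners can have error at most $1/2+\epsilon$ on all probabilistic targets.*
3. *For every $\epsilon>0$, $frag(\epsilon)\le\mathrm{polylog}(n)$.*

*The same holds with $O(1)$ or $n^{o(1)}$ in place of $\mathrm{polylog}(n)$.*

We do not know whether the polynomial relation in Theorem 5 can be made linear, and we do not claim a characterization for Boolean targets.

## 6. A linear lower bound for vertex cover in bipartite graphs

On an expander, a direct argument gives a linear bound for Boolean targets. It combines the balanced cut idea of Göös and Suomela (2014) with a walk that changes only rarely read labels, similar to the sensitivity argument of Goldreich et al. (2013) for estimating Hamming weight.

**Theorem 10** *Let $\mathcal X=\mathcal Z$ be the vertex set of an $m$-regular graph, let $\rho(x)$ be the neighborhood of $x$, and let $D$ be uniform. Suppose that the random walk matrix $P$ has norm at most $\lambda$ on vectors of mean zero. Every deterministic learner with $q$ queries has error at least $1-4\lambda^2-3q/n$ on some Boolean target.*

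**Proof** Let $v$ be the indicator vector of $h^{-1}(1)$, and let $p$ be its mean. If $s_h(x)=1$ then $(Pv)(x)=1$. Hence

$$D(s_h=1)\,(1-p)^2\le\frac1n\|Pv-p\mathbf 1\|^2\le\lambda^2p(1-p).$$

So $D(s_h=1)\le2\lambda^2$ when $p\le2/3$. By symmetry, $D(s_h=-1)\le2\lambda^2$ when $p\ge1/3$.

Start with $f\equiv-1$. If $p\ge1/3$, the error is at least $1-2\lambda^2$. Otherwise, as long as $p<1/3$, look for an input $x$ with $f(x)=-1$ that the learner currently reads on at most $n/3$ values of $z$, and change $f(x)$ to $1$. Each step changes $p$ by at most $1/3$.

If we reach $p\ge1/3$, then also $p\le2/3$, and the error is at least $1-4\lambda^2$. If we run out of such inputs first, then at most $3q$ inputs have label $-1$, because there are at most $qn$ queries in total. Since $p<1/3$, the error is then at least $1-2\lambda^2-3q/n$. ■

A local algorithm for vertex cover receives a vertex and reports whether it is in the cover. It may probe any vertex, and a probe reveals the side and the neighbors of that vertex. For each value of the seed, the answers must form a vertex cover.

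**Corollary 11** *For every $\epsilon\in(0,1)$ there are $\Delta$ and $c>0$ such that the following holds for all sufficiently large $n$ and all $k$. No local algorithm with at most $cn$ probes and a $k$-valued random seed has expected ratio below $1+(1-\epsilon)/k$ on all $n$-vertex bipartite graphs of degree at most $\Delta$. In particular, no deterministic algorithm with at most $cn$ probes has ratio below $2-\epsilon$.*

**Proof** Take an even $m\ge64/\epsilon$. For all large $n$ there is an $m$-regular graph with $\lambda^2\le4/m$ (Friedman, 2008). Use it as in Theorem 10. Each Boolean target defines an interference graph of degree at most $\Delta=m^2$, and a probe to this graph costs at most $m^2$ queries to $f$.

Fix the most likely seed. We turn the resulting cover into a learner as in Feige et al. (2015, Theorem 10): predict the label of any input in $\rho^{-1}(z)$ outside the cover, and predict $1$ if there is none. This learner errs only on inputs in the cover. It makes at most $m^3cn+m\le\epsilon n/12$ queries, for small $c$ and large $n$.

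By Theorem 10, on some target the cover has at least $(1-\epsilon/2)n$ vertices. This is positive and at least $2-\epsilon$ times the optimum, which is at most $n/2$. The seed has probability at least $1/k$, and no other seed gives a cover smaller than the optimum. ■

For even $k$, the algorithm of Feige et al. (2015), run on the deterministic matching of Even et al. (2014), uses $k$ equally likely seeds and has ratio $1+1/k$. Corollary 11 shows that no sublinear algorithm with $k$ seeds has a smaller ratio for all constant degrees.

## Appendix A. Proof of Theorem 2

**Proof** We use the multiplicative weights scheme of Feige et al. (2015, Section 3.2), with a pointwise best response in place of their ERM oracle. Let $\eta=\epsilon/4$ and $T=\lceil16\epsilon^{-2}\ln m\rceil$. Let $M_t(x,z)$ be the number of rounds $i\le t$ with $h_i(z)\ne f(x)$. In round $t$, let $P_t(\cdot|x)$ be the distribution on $\rho(x)$ proportional to $(1+\eta)^{M_{t-1}(x,z)}$, and set

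$$h_t(z)=\mathrm{sign}\sum_{x\in\rho^{-1}(z)}D(x)P_t(z|x)f(x),$$

with $\mathrm{sign}(0)=1$. Let $\ell_t(x)$ be the probability that $h_t(z)\ne f(x)$ under $P_t(\cdot|x)$. Since $h_t$ is a best response to $P_t$, we have $\sum_xD(x)\ell_t(x)\le error^*$.

The sum $\sum_{z\in\rho(x)}(1+\eta)^{M_t(x,z)}$ starts at no more than $m$ and is multiplied by $1+\eta\ell_t(x)$ in round $t$. Thus $M_T(x,z)\ln(1+\eta)\le\ln m+\eta\sum_t\ell_t(x)$. Put $\ell(x)=\max_{z\in\rho(x)}M_T(x,z)/T$. Using $\ln(1+\eta)\ge\eta-\eta^2$ and $M_T\le T$,

$$\sum_xD(x)\ell(x)\le error^*+\eta+\frac{\ln m}{\eta T}\le error^*+\frac\epsilon2 .$$

For $j=1,\dots,k$, learner $j$ predicts $1$ on $z$ exactly when $h_t(z)=1$ in at least a $j/(k+1)$ fraction of the rounds. If $f(x)=-1$, it can err on $x$ only when $j\le(k+1)\ell(x)$. If $f(x)=1$, it can err only when $k+1-j<(k+1)\ell(x)$. In either case at most $(k+1)\ell(x)$ learners err on $x$. The average error is therefore at most $(1+1/k)(error^*+\epsilon/2)$, which implies the stated bound.

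Finally, $h_t(z)$ is determined by the labels on $\rho^{-1}(z)$ and the earlier predictions on $\rho(\rho^{-1}(z))$. Unfolding this recursion shows that $m^{O(T)}$ queries suffice. ■

## Appendix B. Counting small eigenvalues (proof of Lemma 7)

**Proof** We follow the spectral profile method of Goel et al. (2006). Let $\phi=\psi/m^2$, so that $\tau=\phi^2/6$. Suppose that $u\ge0$ is supported on at most $K$ vertices. Applying expansion to the level sets of $u^2$, and then the Cauchy–Schwarz inequality,

$$\phi\|u\|^2\le m^{-2}\sum_{\{x,y\}}|u_x^2-u_y^2|\le\sqrt{\langle u,\Lambda u\rangle}\,\sqrt{2\|u\|^2}.$$

Hence $\langle u,\Lambda u\rangle\ge\phi^2\|u\|^2/2$.

For a probability vector $p$, take $u=\max\{p-1/K,0\}$. Its support has at most $K$ vertices, and $u_x^2\ge p_x^2-2p_x/K$. Truncation does not increase differences along edges, so

$$\langle p,\Lambda p\rangle\ge\frac{\phi^2}2\Big(\|p\|^2-\frac2K\Big).$$

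Each column $p_t$ of $e^{-t\Lambda}$ is a probability vector, and $\frac{d}{dt}\|p_t\|^2=-2\langle p_t,\Lambda p_t\rangle$. It follows that $\|p_t\|^2\le2/K+e^{-\phi^2t}$. At $t=\phi^{-2}\ln K$, summing over the columns gives $\mathrm{tr}(e^{-2t\Lambda})\le3|Y|/K$. Every eigenvalue that is at most $\tau$ contributes at least $e^{-2t\tau}=K^{-1/3}$ to this trace. ■

## Appendix C. Arbitrary distributions

We prove item 2 of Theorem 5 for general $D$. The new difficulty is that predictions on light inputs can use the label of one heavy input as a seed, and the exceptional set cannot afford to contain that input. We therefore choose the target in stages, starting from the heaviest inputs.

Set

$$B=\lceil4m^2/\delta\rceil,\quad J=\lceil4/\delta\rceil,\quad W=B^J,\quad\psi=\frac{\delta}{4W},\quad K=2^{27}m^2q^5.$$

Let $\beta$ be as in Section 5.1, and let $\epsilon=\beta\delta/(64W)$, which depends only on $m$ and $\delta$. We assume $frag(\delta)>K$ and construct a target on which the error exceeds $1/2+\epsilon$.

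**Bands.** Delete the inputs of probability zero. Then delete every $x$ that conflicts with some $x'$ such that $D(x')\ge B\,D(x)$. This costs at most $m^2/B\le\delta/4$.

Say that $x$ has level $l$ if $B^{-l-1}<D(x)\le B^{-l}$. The levels of two surviving conflicting inputs differ by at most one. Delete all levels congruent to $c$ modulo $J$, choosing $c$ so that this costs at most $\delta/4$. Let the band $X_i$ consist of the survivors whose level is strictly between $c+(i-1)J$ and $c+iJ$. There are no conflicts between different bands. For $x\in X_i$ put $a(x)=B^{-c}W^{-i}$, so that

$$a(x)\le D(x)\le Wa(x).$$

Apply Lemma 6 to each band, obtaining sets $Y_i$ and $F_i$. Then $D(F_i)\le\psi W D(X_i)$, so the sets $F_i$ cost at most $\delta/4$ in total. Since $frag(\delta)>K$, we must have $D(\bigcup_iY_i)>\delta/4$.

**Groups.** Let $t$ be the least integer with $W^t\ge32mq$. Combine the sets $Y_i$ into groups of $t$ consecutive indices. Keep either the odd groups or the even groups, whichever have the larger total $a$-weight, and call this weight $A$. Then $A>\delta/(8W)$. Within a group, the values of $a$ differ by a factor of less than $32mq$. Between two kept groups, they differ by a factor of at least $32mq$.

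On the kept inputs let $f(x)=\beta\sigma_xa(x)/D(x)$, where $\sigma_x\in\{\pm1\}$. Elsewhere let $f(x)=0$. Since $a\le D$ and $|s_h|\le1$, Eq. (1) gives

$$1-2\,error(h)\le\sum_{G\text{ kept}}score(G),\qquad score(G)=\sum_{x\in G}a(x)\big(|s_h(x)|-1+\beta\sigma_xs_h(x)\big).\tag{4}$$

**Choosing the signs.** Initially all signs are $-1$. We process the kept groups from the heaviest inputs to the lightest. After choosing the signs in a group $G$, we *lock* every sign in a later group that the learner now reads on some $z\in\rho(G)$. Locked signs stay equal to $-1$, so later choices do not change $score(G)$. Each $x\in G$ locks at most $mq$ signs, each of weight at most $a(x)/(32mq)$. The total locked weight is therefore at most $A/32$.

To choose the signs in $G$, hold all other signs at their current values. Apply Lemma 1 to the trees $g_x$ and the variables $\sigma_x$ for $x\in G$, with weights $a(x)$ and thresholds $32q\,a(x)$. Let $\Phi_x=-1$ on the set $G^{lock}$ of locked inputs in $G$, and $\Phi_x=-E[g_x]$ on the others.

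The exceptional set satisfies $a(H)\le a(G)/32$. For each $Y_i\subseteq G$, the covariance matrix of $(g_x)_{x\in Y_i}$ has norm at most

$$4q\cdot32q\cdot32mq=2^{12}mq^3\le K^{2/3}/24 .$$

Apply Lemma 8 to each $Y_i\subseteq G$ with exceptional set $(H\cup G^{lock})\cap Y_i$, and sum with the weights $a$. We obtain

$$E[score(G)]\le\beta\Big(\frac{a(G)}{16}+2a(G^{lock})-\frac{a(G)}2\Big).$$

Fix signs in the support for which $score(G)$ is at most this bound. By item 2 of Lemma 1, the locked signs are unchanged.

After all groups have been processed, their scores sum to at most $\beta A(1/16+1/16-1/2)=-3\beta A/8$. By (4),

$$error(h)\ge\frac12+\frac{3\beta A}{16}>\frac12+\epsilon.\qquad■$$
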